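\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,algorithm,algorithmic,booktabs,amsmath,amssymb,amsthm}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\D}{D_{\infty}}
\newcommand{\simplex}[1]{\mathcal{P}^{#1}}
\newcommand{\rel}{\mathop{\rm relax}(\C)}
\newcommand{\cb}{\bar{\bm{c}}}
\newcommand{\lb}{\bar{\bm{\ell}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Input-optimal metarounding via entropy and centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metarounding algorithm rounds a fractional point $\bm{x}$ for all loss vectors at once by repeatedly calling an approximation algorithm. The known bounds on the number of calls depend on $\bm{x}$ only through its dimension and its smallest entry. We give an algorithm whose number of calls is at most of the order of the logarithm of the number of integer points in a knapsack defined by $\bm{x}$. Our bound is never worse than the known ones and is polynomially better on uneven inputs, and we prove a matching lower bound for every profile of $\bm{x}$. For set cover relaxations, we also draw a rounded vector with a number of calls that depends on neither $\bm{x}$ nor the dimension.
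\end{abstract}

\section{Introduction}
In online combinatorial linear optimization, a player repeatedly selects an object, such as a path, a matching or a set cover, from a finite class $\C\subset\nat^n$. In trial $t$ it commits to $\bm{c}_t\in\C$, sees a loss vector $\bm{\ell}_t\in[0,1]^n$, and pays $\bm{c}_t\cdot\bm{\ell}_t$. If linear optimization over $\C$ can only be approximated within a factor $\alpha\ge1$, the player is judged by the $\alpha$-regret
\[
 \sum_t\bm{c}_t\cdot\bm{\ell}_t-\alpha\min_{\bm{c}\in\C}\sum_t\bm{c}\cdot\bm{\ell}_t .
\]

Some methods turn an arbitrary approximation algorithm into such a player~\cite{kkl,garber,hhll}. When the approximation guarantee holds against a convex relaxation $\rel$, one can use metarounding instead~\cite{cv,fht}. Given $\bm{x}\in\rel$, metarounding draws $\bm{c}\in\C$ with $\E[\bm{c}]\le(\alpha+\epsilon)\bm{x}$. Any online algorithm over $\rel$ with regret $R$ then yields a player with expected $(\alpha+\epsilon)$-regret at most $(\alpha+\epsilon)R$. The cost of this reduction is the number of calls to the approximation algorithm.

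Mitsuboshi, Hatano and Takimoto~\cite[Theorem 2]{mht} proved that $O(M^2\D^2\ln(n)/\epsilon^2)$ calls suffice. Here $\D$ is the largest entry occurring in $\C$, and $1/M$ is the smallest nonzero entry of $\bm{x}$. General methods for fractional packing give further bounds, listed in Table~\ref{tab}. To state them, put
\begin{equation}\label{eq:rho}
 \delta=\frac{\epsilon}{\alpha},\qquad
 \rho_i=\max\Big\{1,\frac{\D}{\alpha x_i}\Big\},\qquad \rho=\max_i\rho_i ,
\end{equation}
ignoring the zero entries of $\bm{x}$. Roughly, multiplicative weights are good when all $\rho_i$ are small, and cutting planes are good when all are large. An input may well have entries of both kinds.

This paper determines the cost as a function of the whole input. We propose an algorithm that makes $O(\Ent(\bm{x}))$ calls, where $\Ent(\bm{x})$ is the positive solution of
\begin{equation}\label{eq:intro}
 \prod_{i=1}^n\Big(1-e^{-\delta^2(1+\Ent/\rho_i)}\Big)=e^{-\Ent}
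\end{equation}
(Theorem~\ref{thm:main}). For $\bm{x}\le(\D/\alpha)\bm{1}$, this quantity satisfies
\[
 \Ent(\bm{x})\le 1+2\ln\#\big\{\bm{\ell}\in\nat^n \;\big|\; \bm{\ell}\cdot\bm{x}\le\alpha\D/\epsilon^2\big\}.
\]
It is at most a constant times every earlier bound in the table, and it can be polynomially smaller than all of them. For example, let $\D=1$, $\alpha=O(1)$, $x_i=i/n$ and $\epsilon=n^{-1/4}$. Then each earlier bound is at least of order $n\ln n$, while $\Ent(\bm{x})=O(n^{3/4})$.

There are three contributions. The first is the algorithm. It takes a centroid in some coordinates and maximizes entropy in the others, in such a way that the two costs add rather than multiply. It also finds the division of the coordinates as it runs. The second is a lower bound of $\Omega(\Ent(\bm{x}))$ calls, valid for randomized algorithms (Theorem~\ref{thm:lower}). It holds for every profile $\bm{x}/\D\in(0,1/(2\alpha)]^n$, provided that $\alpha\ge2$, $\delta$ is below an absolute constant, and $\D$ is large enough. The third uses the fact that a player needs only one sample. For set cover relaxations with $m$ items, a sample costs $O(\delta^{-4}\ln^2(2m/\delta))$ calls (Theorem~\ref{thm:sample}), whereas listing a distribution can require $\Omega(n/\alpha)$ calls.

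\begin{table}[h]
\centering
\caption{Oracle calls per trial, up to constant factors. The last column takes $\D=1$ and $\alpha=O(1)$. In the fourth row, $\rho_1\ge\dots\ge\rho_n$ and $\rho_{n+1}=0$; see Section~\ref{sec:packing}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & General input & $x_i=i/n$\\
\midrule
Fujita et al.~\cite{fht} & $M^2\D^2n^2\ln(n)/\epsilon^2$ & $n^4\ln(n)/\epsilon^2$\\
Mitsuboshi et al.~\cite{mht} & $M^2\D^2\ln(n)/\epsilon^2$ & $n^2\ln(n)/\epsilon^2$\\
Multiplicative weights~\cite{pst,ahk} & $\rho\ln(n)/\delta^2$ & $n\ln(n)/\epsilon^2$\\
Variable step sizes~\cite{gk,emr} & $\min_h(h+\rho_{h+1})\ln(n)/\delta^2$ & $\sqrt{n}\ln(n)/\epsilon^2$\\
Cutting planes~\cite{vaidya,lsw} & $n\ln(n\rho/\delta)$ & $n\ln(n/\epsilon)$\\
\textbf{This work} & $\Ent(\bm{x})$ & $\sqrt{n}/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
We write $\nat=\{0,1,\dots\}$, $\simplex{n}$ for the probability simplex, and $s^+=\max\{s,0\}$. Inequalities and positive parts of vectors are taken coordinatewise. The relaxation $\rel\subset\real^n_+$ is a convex set containing $\C$. Throughout, $0<\epsilon\le1\le\alpha$.

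\begin{definition}[Relax-based approximation]
An algorithm $\B$ is a relax-based $\alpha$-approximation algorithm if, on every input $\bm{\ell}\in\real_+^n$, it returns some $\bm{c}\in\C$ with $\bm{c}\cdot\bm{\ell}\le\alpha\,\bm{p}\cdot\bm{\ell}$ for all $\bm{p}\in\rel$.
\end{definition}

\begin{assumption}
Such an algorithm $\B$ is available as an oracle.
\end{assumption}

\begin{definition}[Metarounding]
An $(\alpha+\epsilon)$-metarounding of $\bm{x}\in\rel$ is a random vector $\bm{c}\in\C$ with $\E[\bm{c}]\le(\alpha+\epsilon)\bm{x}$.
\end{definition}

Coordinates with $x_i=0$ can be removed. If $\bm{x}=\bm{0}$, then $\B(\bm{1})=\bm{0}$ and we are done. Otherwise all our queries satisfy $\bm{\ell}\cdot\bm{x}=1$. A loss larger than $\alpha$ on the zero coordinates then forces $c_i=0$ there, by integrality. If $\alpha$ is unknown, we start this loss at $1$ and double it whenever an answer uses such a coordinate. This wastes at most $1+\log_2\alpha$ calls, which is $O(\Ent(\bm{x}))$ by Proposition~\ref{prop:ent}. So we assume $\bm{x}>\bm{0}$.

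As in~\cite{mht}, we rescale by $\bar{c}_i=c_i/x_i$. To \emph{query} $\lb\in\simplex{n}$ means to call $\B$ with $\ell_i=\bar{\ell}_i/x_i$. The answer satisfies
\begin{equation}\label{eq:oracle}
 \cb\cdot\lb\le\alpha,\qquad 0\le\bar{c}_i\le\alpha\rho_i\quad(i\in[n]).
\end{equation}

We use the decreasing function $\varphi(u)=-\ln(1-e^{-u})$ on $(0,\infty)$. It has $\int_0^\infty\varphi=\pi^2/6$ and satisfies the elementary inequalities
\begin{equation}\label{eq:phi}
\begin{gathered}
 \max\{e^{-u},\ln(1/u)\}\le\varphi(u)\le 1/(e^u-1),\\
 \varphi(u)\le1+\ln(1/u)\quad(u\le1),\qquad
 \varphi(u)\le\varphi(su)+\ln s\quad(s\ge1).
\end{gathered}
\end{equation}
The analysis rests on the following theorem.

\begin{theorem}[Pr\'ekopa~\cite{prekopa}]\label{thm:prekopa}
If $g(\bm{y},\bm{b})$ is jointly log-concave, then $\bm{b}\mapsto\int g(\bm{y},\bm{b})\,d\bm{y}$ is log-concave.
\end{theorem}

\section{Related Work}
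Carr and Vempala~\cite{cv} introduced metarounding and implemented it with the ellipsoid method. Fujita et al.~\cite{fht} applied it to online prediction and replaced the ellipsoid method by boosting. The closest work is that of Mitsuboshi et al.~\cite{mht}, who analyze an entropy-regularized booster as a Frank--Wolfe method. Neither booster needs to know $\alpha$, and our algorithm keeps this property.

\subsection{Fractional packing}\label{sec:packing}
Metarounding is a fractional packing problem of width $\rho$, so multiplicative weights solve it with $O(\rho\ln(n)/\delta^2)$ calls~\cite{pst,ahk}. Variable step sizes give $O(n\ln(n)/\delta^2)$ calls~\cite{gk}; see~\cite{emr} for their use in convex decomposition. Table~\ref{tab} credits this method with a sharper bound that can be read off from its analysis: in every step, either one of the $h$ widest coordinates is the bottleneck, or the step has length at least $1/\rho_{h+1}$.

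Klein and Young~\cite{ky} proved a lower bound of order $\rho\ln(n)/\delta^2$ when this quantity is polynomially smaller than $\sqrt n$. The recent rate of Diakonikolas and Kornowski~\cite{dk} is nearly linear in $1/\delta$, but it needs products with the full constraint matrix, which $\B$ does not provide.

\subsection{Cutting planes and geometry-dependent rates}
The center-of-gravity method rests on Gr\"unbaum's inequality~\cite{grunbaum} and can be implemented by sampling~\cite{bv}. Our Lemma~\ref{lem:cut} extends that inequality to a setting where some coordinates are optimized instead of integrated. Entropy with a separate scale for each coordinate appears in multi-scale online learning~\cite{bdhn}. Equation~(\ref{eq:intro}) resembles the entropy condition for partial colorings in discrepancy theory~\cite{spencer,lm}. Bullins et al.~\cite{bgmm} bound the oracle complexity of convex optimization with a symmetric set of subgradients by a sequential fat-shattering dimension. Their general strategy takes exponential time, and their bounds carry logarithmic factors.

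\section{Main idea}
Suppose that the queries $\lb_1,\dots,\lb_t$ have returned $\cb_1,\dots,\cb_t$. Let $\gamma_j=\cb_j\cdot\lb_j\le\alpha$ and
\[
 W_t=\{\lb\in\simplex{n}\mid \cb_j\cdot\lb\ge\gamma_j+\epsilon\text{ for all }j\in[t]\}.
\]
If $W_t=\emptyset$, the minimax theorem gives $\bm{\lambda}\in\simplex{t}$ with
\begin{equation}\label{eq:stop}
 \sum_j\lambda_j(\cb_j-\gamma_j\bm{1})\le\epsilon\bm{1}.
\end{equation}
Then $\sum_j\lambda_j\bm{c}_j\le(\alpha+\epsilon)\bm{x}$, and a linear program finds $\bm{\lambda}$. So our task is to empty $W_t$ quickly.

We divide the coordinates into a \emph{heavy} set $H$ and a \emph{light} set $L=[n]\setminus H$. For each value of the heavy coordinates, the light ones solve an entropy-regularized problem. Its optimal value defines a log-concave distribution on the heavy coordinates, and we query the mean. When the entropy term makes a light coordinate too expensive, that coordinate is promoted to $H$. One potential function pays for both queries and promotions.

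\subsection{The entropy of the input}
\begin{definition}
$\Ent=\Ent(\bm{x})$ is the unique positive number such that
\[
 \sum_{i=1}^n\varphi(u_i)=\Ent,\qquad\text{where }u_i=\delta^2(1+\Ent/\rho_i).
\]
\end{definition}
This is Equation~(\ref{eq:intro}). Since $\varphi$ decreases, $\Ent\le T$ holds if and only if $\sum_i\varphi(\delta^2(1+T/\rho_i))\le T$.

\begin{proposition}\label{prop:ent}
We have $\Ent\ge\max\{1/4,\ln(1/\delta)\}$, and the following upper bounds hold.
\begin{enumerate}
\item $\Ent\le1+2\ln N$, where $N=\#\{\bm{\ell}\in\nat^n\mid\sum_i\ell_i/\rho_i\le\delta^{-2}\}$.
\item If $\rho_1\ge\dots\ge\rho_n$ and $\rho_{n+1}=0$, then for every $0\le h\le n$,
\[
 \Ent\le1+h\big(1+2\ln(1/\delta)\big)+\rho_{h+1}\ln(2n)/\delta^2 .
\]
\item $\Ent\le\delta^{-1}\sqrt{\sum_i\rho_i}$. If $x_i\ge\D\,i/n$ for all $i$, then $\Ent\le\delta^{-1}\pi\sqrt{n/6}$.
\end{enumerate}
\end{proposition}
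\begin{proof}
We have $\Ent\ge\varphi(\delta^2(1+\Ent))$. By~(\ref{eq:phi}), this gives $\Ent\ge e^{-1-\Ent}$ and $2\Ent\ge\Ent+\ln(1+\Ent)\ge2\ln(1/\delta)$. The lower bounds follow.

(1) Call $|\bm{\ell}|=\delta^2\sum_i\ell_i/\rho_i$ the size of $\bm{\ell}\in\nat^n$. Unit vectors have size at most $1$. Split $\bm{\ell}$ into unit vectors, and merge two pieces as long as their total size is at most $1$. In the end at most one piece has size at most $1/2$. So for $s\in\nat$, a vector of size less than $s+1$ has at most $2s+2$ pieces, and there are at most $N^{2s+2}$ such vectors. For $T=1+2\ln N$,
\[
 \exp\sum_i\varphi(\delta^2T/\rho_i)=\sum_{\bm{\ell}\in\nat^n}e^{-T|\bm{\ell}|}
 \le\sum_{s\ge0}N^{2s+2}e^{-Ts}\le eN^2=e^T .
\]

(2) Let $T$ be the right-hand side. In $\sum_i\varphi(\delta^2(1+T/\rho_i))$, each of the first $h$ terms is at most $\varphi(\delta^2)\le1+2\ln(1/\delta)$. Each other term is at most $\varphi(\ln(2n))\le1/n$.

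(3) From $\varphi(u)\le1/u$ we get $\Ent\le\sum_i\rho_i/(\delta^2\Ent)$. In the second case $1/\rho_i\ge i/n$, so $\Ent\le\sum_i\varphi(\delta^2\Ent i/n)\le\frac{n}{\delta^2\Ent}\int_0^\infty\varphi$.
\end{proof}

\subsection{The potential}
The algorithm has one parameter $T\ge1$, which it finds by doubling. If $T\ge n$, all coordinates are heavy from the start. Otherwise define $\kappa,\kappa'>0$, the scales $k_i$, and the initial heavy set by
\begin{equation}\label{eq:k}
 \sum_ie^{-Tx_i/\kappa}=ne^{-T/\kappa'}=T,\qquad
 k_i=\max\{\kappa/x_i,\kappa'\},\qquad H=\{i\mid k_i>T\}.
\end{equation}
Then $\sum_ie^{-T/k_i}\le2T$. In either case the initial heavy set has at most $2eT\le6T$ elements. We call $T$ \emph{large} if $T\ge2^{17}\Ent$.

\begin{lemma}\label{lem:k}
If $T$ is large, then $k_i\ge2^{17}\rho_i/\delta^2$ for every light coordinate $i$.
\end{lemma}
\begin{proof}
By~(\ref{eq:phi}),
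\[
 \sum_i\exp\Big(-\frac{T\delta^2}{2^{17}\rho_i}\Big)\le\sum_ie^{-\Ent\delta^2/\rho_i}\le e\sum_ie^{-u_i}\le e\Ent\le T .
\]
We have $1/\rho_i\le\alpha x_i/\D$ and $1/\rho_i\le1$. Comparing with~(\ref{eq:k}) gives $\kappa\ge2^{17}\D/(\alpha\delta^2)$ and $\kappa'\ge2^{17}/\delta^2$.
\end{proof}

A light coordinate carries the regularizer $\psi_i(s)=k_is\ln(k_is)-k_is+2Ts$ on $s\ge0$, with $\psi_i(0)=0$. Its Fenchel conjugate is $\psi_i^\star(\theta)=e^{(\theta-2T)/k_i}$. Taking $\theta=T$ shows that
\begin{equation}\label{eq:coercive}
 \sum_{i\in L}\psi_i(w_i)\ge T\|\bm{w}\|_1-2T\qquad(\bm{w}\in\real_+^L).
\end{equation}
The heavy coordinates carry the Laplace density $p_H(\bm{y})=\prod_{i\in H}6Te^{-12T|y_i|}$ on $\real^H$.

Each answer $\cb_j$ yields a vector $\bm{a}_j\in\real^n$, defined in Algorithm~\ref{alg}. For $\bm{y}\in\real^H$ and an \emph{offset} $\bm{b}\in\real^L$, let
\begin{align}
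 f_t(\bm{y},\bm{b})&=\min_{\bm{w}\in\real_+^L}\ \sum_{i\in L}\psi_i(w_i)+\sum_{j=1}^t\big(4-\bm{a}_j\cdot(\bm{y},\bm{w}+\bm{b})\big)^+,\label{eq:f}\\
 Z_t(\bm{b})&=\int e^{-f_t(\bm{y},\bm{b})}p_H(\bm{y})\,d\bm{y},\qquad
 \Phi_t(H)=\max_{\bm{b}\ge\bm{0}}\Big(\ln Z_t(\bm{b})-6T\sum_{i\in L}b_i\Big).\nonumber
\end{align}
When $H=\emptyset$, the integral is just an evaluation. The function $f_t$ is finite, jointly convex, and at least $-2T$. By Theorem~\ref{thm:prekopa}, $\ln Z_t$ is finite and concave on $\real^L$. It is at most $2T$, so the maximum is attained and $\Phi_t(H)\le2T$.

For $\bm{b}=\bm{0}$, let $\bm{w}(\bm{y})$ be the minimizer in~(\ref{eq:f}). It is unique by strict convexity. Its entries are positive, because $\psi_i$ has slope $-\infty$ at $0$ and the hinge terms are Lipschitz. Put $\bm{z}(\bm{y})=(\bm{y},\bm{w}(\bm{y}))\in\real^n$, and let $\mu$ be the distribution with density $e^{-f_t(\bm{y},\bm{0})}p_H(\bm{y})/Z_t(\bm{0})$.

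\begin{algorithm}[t]
\caption{Metarounding by entropy and centroids}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bm{x}\in\rel$, accuracy $\epsilon$, and the oracle $\B$.
\FOR{$T=1,2,4,\dots$}
 \STATE Initialize $H$ and the scales $k_i$ as above.
 \FOR{$t=0,1,\dots,224T-1$}
  \WHILE{some $i\notin H$ has $\Phi_t(H\cup\{i\})\le\Phi_t(H)-52$}
   \STATE (\emph{Promotion}) $H\gets H\cup\{i\}$.
  \ENDWHILE
  \STATE Set $\bm{q}=\E_\mu[\bm{z}(\bm{y})]$ and $\lb_{t+1}=\bm{q}^+/\|\bm{q}^+\|_1$ (uniform if $\bm{q}^+=\bm{0}$).
  \STATE Query $\lb_{t+1}$ to obtain $\cb_{t+1}$, and set $\gamma_{t+1}=\cb_{t+1}\cdot\lb_{t+1}$.
  \STATE If $W_{t+1}=\emptyset$, \textbf{return} a solution $\bm{\lambda}\in\simplex{t+1}$ of~(\ref{eq:stop}).
  \STATE (\emph{Cut}) Set $a_{t+1,i}=\frac{8}{\epsilon}\big(\bar{c}_{t+1,i}-\gamma_{t+1}\mathbf{1}[q_i>0]\big)$ for all $i\in[n]$.
 \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

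The indicator in the cut deals with negative entries of $\bm{q}$, much as in the reduction from constrained to unconstrained online learning~\cite{co}. By~(\ref{eq:oracle}), every cut satisfies
\begin{equation}\label{eq:a}
 a_{ji}\ge\frac{8}{\epsilon}(\bar{c}_{ji}-\gamma_j)\ge-\frac8\delta,\qquad
 |a_{ji}|\le\frac{8\rho_i}{\delta},\qquad
 a_{ji}^2\le\frac{64\rho_i}{\delta^2}\Big(1+\frac{\bar{c}_{ji}}{\alpha}\Big).
\end{equation}

We first show that the potential cannot be very negative before the algorithm stops.

\begin{lemma}\label{lem:floor}
If $T$ is large, $W_t\neq\emptyset$ and $|H|\le8T$, then $\Phi_t(H)\ge-40T-t/100$.
\end{lemma}
\begin{proof}
Let $\bm{\pi}\in\simplex{n}$ maximize $\sum_{j\le t}\ln(1+\cb_j\cdot\bm{\pi}/\alpha)$, and put $s_j=1+\cb_j\cdot\bm{\pi}/\alpha\ge1$. The optimality conditions, familiar from log-optimal portfolios, read $\sum_j(1+\bar{c}_{ji}/\alpha)/s_j\le t$ for every $i$. With~(\ref{eq:a}) they give
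\begin{equation}\label{eq:col}
 \sum_ja_{ji}^2/s_j\le64t\rho_i/\delta^2 .
\end{equation}
Take $\lb^\star\in W_t$ and let $\bm{z}^\star=\lb^\star+\frac{\delta}{4}\bm{\pi}$. Then $\|\bm{z}^\star\|_1\le5/4$, and by~(\ref{eq:a}),
\[
 \bm{a}_j\cdot\bm{z}^\star\ge8+2(\cb_j\cdot\bm{\pi}/\alpha-1)=4+2s_j .
\]

We perturb the heavy part of $\bm{z}^\star$. For $i\in H$ let
\[
 r_i=\frac{1}{64T}\min\Big\{1,\ \delta\sqrt{\max\{1,T/\rho_i\}}\Big\}.
\]
Draw independent $\zeta_i$, uniform on $[0,r_i]$ if $\rho_i\ge T$ and uniform on $[-r_i/2,r_i/2]$ otherwise. Let $\nu$ be the law of $\bm{y}=\bm{z}^\star_H+\bm{\zeta}$.

The coordinates of the first kind contribute at least $-\frac{8}{\delta}\cdot8T\cdot\frac{\delta}{64T}=-1$ to $\sum_{i\in H}a_{ji}\zeta_i$. Let $X_j$ be the contribution of the others, which has mean zero. With $\bm{w}=\bm{0}$ and $\bm{b}=\bm{z}^\star_L$, the $j$th hinge term in~(\ref{eq:f}) is at most $(-s_j-X_j)^+\le X_j^2/(4s_j)$. For $\rho_i<T$ we have $r_i^2\le\delta^2/(4096T\rho_i)$. So by~(\ref{eq:col}),
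\[
 \E_\nu f_t(\bm{y},\bm{z}^\star_L)\le\frac1{48}\sum_{i\in H:\,\rho_i<T}r_i^2\,\frac{64t\rho_i}{\delta^2}\le\frac{t}{384}.
\]

Next, $T\ge\Ent$ implies $\delta^2\max\{1,T/\rho_i\}\ge u_i/2$. Also $\varphi(u_i)\ge(\ln(1/u_i))^+$. Hence
\begin{align*}
 \mathrm{KL}(\nu\|p_H)&=\sum_{i\in H}\Big(\ln\frac1{6Tr_i}+12T\,\E_\nu|y_i|\Big)\\
 &\le\sum_{i\in H}\Big(\ln\frac{64}{6}+\frac{\ln2+\varphi(u_i)}{2}+\frac{12}{64}+12Tz_i^\star\Big)
 \le3|H|+\frac{\Ent}{2}+12T\|\bm{z}^\star_H\|_1 .
\end{align*}
By Jensen's inequality, $\ln Z_t(\bm{b})\ge-\E_\nu f_t(\bm{y},\bm{b})-\mathrm{KL}(\nu\|p_H)$. Therefore
\[
 \Phi_t(H)\ge-t/384-24T-T/2-12T\|\bm{z}^\star\|_1\ge-40T-t/100. \qedhere
\]
\end{proof}

\subsection{Promotions and cuts}
The offset supplies light weight at a fixed price. Whenever the optimum makes use of it, a promotion is profitable.

\begin{lemma}\label{lem:promote}
If a maximizer $\bm{b}^\star$ in the definition of $\Phi_t(H)$ has $b_i^\star>0$, then $\Phi_t(H\cup\{i\})\le\Phi_t(H)-54$.
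\end{lemma}
\begin{proof}
The objective is concave and the constraint $b_i\ge0$ is inactive. So $\bm{b}^\star$ remains optimal when this constraint is dropped. Thus for all $\bm{b}'\in\real_+^{L\setminus\{i\}}$ and all $s\in\real$, including negative $s$,
\[
 Z_t(\bm{b}',s)\le\exp\big(\Phi_t(H)+6T\|\bm{b}'\|_1+6Ts\big).
\]
Let $f'_t$ and $Z'_t$ denote the functions for $H\cup\{i\}$, and fix $\beta\ge0$. Restricting~(\ref{eq:f}) to $w_i=\beta$ gives
\[
 f_t\big(\bm{y},(\bm{b}',y_i-\beta)\big)\le\psi_i(\beta)+f'_t\big((\bm{y},y_i),\bm{b}'\big).
\]
Consequently
\begin{align*}
 Z'_t(\bm{b}')&\le e^{\psi_i(\beta)}\int_{\real}6Te^{-12T|y_i|}Z_t(\bm{b}',y_i-\beta)\,dy_i\\
 &\le\frac43\exp\big(\Phi_t(H)+6T\|\bm{b}'\|_1+\psi_i(\beta)-6T\beta\big).
\end{align*}
Since $k_i\le T$, the best $\beta$ has $\psi_i(\beta)-6T\beta=-e^{4T/k_i}\le-e^4$. Finally, $e^4-\ln(4/3)>54$.
\end{proof}

In particular, $\Phi_t(H)=\ln Z_t(\bm{0})$ whenever the algorithm makes a query.

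The map $\bm{z}(\bm{y})$ is not linear, so Gr\"unbaum's inequality does not apply to its distribution. To analyze a cut, we compare it with a cut in the opposite direction. The lemma allows an error in $\bm{q}$, which is needed only for the running time.

\begin{lemma}\label{lem:cut}
Let $T$ be large, $|H|\le8T$ and $\ln Z_t(\bm{0})\ge-43T$. Suppose that the query and the cut are formed from a vector $\bm{q}$ with $\|\bm{q}-\E_\mu\bm{z}\|_1\le\delta/(100\rho)$. Then $\ln Z_{t+1}(\bm{0})\le\ln Z_t(\bm{0})-1/5$.
\end{lemma}
\begin{proof}
We drop the index $t+1$ from $\bm{a}$, $\cb$ and $\gamma$. Put
\[
 v(\bm{y})=\bm{a}\cdot\bm{z}(\bm{y}),\qquad V(\bm{y})=\sum_{i\in L}a_i^2w_i(\bm{y})/k_i .
\]

\emph{Step 1: $v$ and $V$ have small means.}
By~(\ref{eq:coercive}),
\begin{equation}\label{eq:tail}
 \E_\mu e^{T\|\bm{z}\|_1}\le e^{2T}(12/11)^{|H|}/Z_t(\bm{0}).
\end{equation}
This is at most $e^{46T}$, so $\E_\mu\|\bm{z}\|_1\le46$. We have $\cb\cdot\bm{q}^+=\gamma\|\bm{q}^+\|_1$ and $\cb\ge\bm{0}$, which gives $\bm{a}\cdot\bm{q}\le0$. By~(\ref{eq:a}), $\E_\mu v\le0.1$. By~(\ref{eq:a}) and Lemma~\ref{lem:k},
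\[
 \E_\mu V\le2^{-11}\sum_{i\in L}\Big(1+\frac{\bar{c}_i}{\alpha}\Big)\E_\mu w_i
 \le2^{-11}\big(2\|\bm{q}^+\|_1+0.02\big)\le0.05 .
\]

\emph{Step 2: the two cuts cannot both be cheap.}
Fix $\bm{y}$. Let $F(\bm{w})$ be the objective in~(\ref{eq:f}) with $\bm{b}=\bm{0}$, and write $\bm{w}^0=\bm{w}(\bm{y})$. At $\bm{w}^0$, the vector $(-\psi_i'(w^0_i))_i$ is a subgradient of the sum of the hinge terms. Hence
\[
 F(\bm{w})\ge F(\bm{w}^0)+\sum_{i\in L}k_i\Big(w_i\ln\frac{w_i}{w_i^0}-w_i+w_i^0\Big).
\]
Let $\sigma=\pm1$. Minimizing coordinate by coordinate, we obtain
\begin{align}
 F(\bm{w})-F(\bm{w}^0)-\sigma\sum_{i\in L}a_i(w_i-w_i^0)
 &\ge-\sum_{i\in L}k_iw_i^0\Big(e^{\sigma a_i/k_i}-1-\frac{\sigma a_i}{k_i}\Big)\nonumber\\
 &\ge-V(\bm{y}).\label{eq:tilt}
\end{align}
The last step uses $|a_i|\le k_i$ and $e^s-1-s\le s^2$ for $|s|\le1$. Define
\begin{align*}
 \Delta(\bm{y})&=\min_{\bm{w}}\big[F(\bm{w})+(4-\bm{a}\cdot(\bm{y},\bm{w}))^+\big]-F(\bm{w}^0),\\
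 \Delta'_s(\bm{y})&=\min_{\bm{w}}\big[F(\bm{w})+(\bm{a}\cdot(\bm{y},\bm{w})-s)^+\big]-F(\bm{w}^0)\qquad(s\in\real).
\end{align*}
Both are nonnegative, and $Z_{t+1}(\bm{0})/Z_t(\bm{0})=\E_\mu e^{-\Delta}$. By~(\ref{eq:tilt}),
\begin{equation}\label{eq:two}
 \Delta\ge4-v-V,\qquad\Delta'_s\ge v-s-V .
\end{equation}

\emph{Step 3: the opposite cut is often cheap.}
Let $R(s)=\E_\mu e^{-\Delta'_s}$. The function $f_t(\bm{y},\bm{0})+\Delta'_s(\bm{y})$ is jointly convex in $(\bm{y},s)$, so $R$ is log-concave by Theorem~\ref{thm:prekopa}. It is also positive, continuous and nondecreasing. By~(\ref{eq:two}), it tends to $0$ as $s\to-\infty$. Since $\Delta'_s=0$ when $v\le s$, we have $R(s)\ge\mu(v\le s)$.

So $R$ is the distribution function of a random variable $X$ that is stochastically dominated by $v$. By log-concavity its lower tail decays exponentially. Thus $\E X$ is finite and at most $0.1$. As $R(X)$ is uniform on $[0,1]$, Jensen's inequality gives
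\[
 \ln R(0.1)\ge\ln R(\E X)\ge\E\ln R(X)=-1 .
\]
This last computation is the standard one behind Gr\"unbaum's constant $1/e$.

To conclude, suppose $V\le1/2$. Then~(\ref{eq:two}) gives $\Delta+\Delta'_{0.1}\ge2.9$, and so $e^{-\Delta}+e^{-\Delta'_{0.1}}\le1+e^{-2.9}$. If $V>1/2$, the same sum is at most $2$, and this case has probability at most $0.1$ by Step~1. Hence
\[
 \E_\mu e^{-\Delta}\le1+e^{-2.9}+0.1-e^{-1}<e^{-1/5}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every class $\C$, oracle $\B$ and input $\bm{x}\in\rel$, Algorithm~\ref{alg} stops after $O(\Ent(\bm{x}))$ oracle calls, where the constant is absolute. It returns a distribution $\bm{\lambda}$ with $\E_{\bm{c}\sim\bm{\lambda}}[\bm{c}]\le(\alpha+\epsilon)\bm{x}$.
\end{theorem}
\begin{proof}
The output is correct by~(\ref{eq:stop}). Consider a pass of the outer loop with a large $T$. We prove by induction on its operations that, after $t$ cuts and $P$ promotions,
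\begin{equation}\label{eq:inv}
 |H|\le7T,\qquad t\le223T,\qquad\Phi_t(H)\ge-43T .
\end{equation}
Assume~(\ref{eq:inv}) at all earlier moments.

The potential starts at no more than $2T$. A promotion lowers it by at least $50$, and a cut never raises it. Suppose that the operation following a cut is another cut. By Lemma~\ref{lem:promote}, the potential equals $\ln Z(\bm{0})$ both before and after the first of the two. By Lemma~\ref{lem:cut}, that cut has lowered it by at least $1/5$. Every other cut, except possibly the latest one, is followed by a promotion, to which we charge $1/5$. Hence
\[
 \Phi_t(H)\le2T-(t-1)/5-49P .
\]
At the current moment $|H|\le7T+1\le8T$ and $W_t\ne\emptyset$. So Lemma~\ref{lem:floor} applies, and it yields $0.19t+49P\le42T+1/5$. Thus $t\le223T$ and $P\le T$. It follows that $|H|\le7T$ and $\Phi_t(H)\ge-40T-t/100\ge-43T$, which proves~(\ref{eq:inv}).

This pass makes at most $223T$ cuts, so it returns. The first large $T$ is below $2^{18}\Ent$, and each pass makes at most $224T$ calls. Summing over the passes completes the proof.
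\end{proof}

Let us compare this with~\cite{mht}, assuming $M\D\ge1$. The proof uses $\alpha$ only through~(\ref{eq:oracle}), and $\cb\cdot\lb\le M\D$ always holds. So $\alpha$ may be replaced by $\min\{\alpha,M\D\}$. The case $h=0$ of Proposition~\ref{prop:ent}(2) then already gives $O(\min\{\alpha,M\D\}\,M\D\ln(2n)/\epsilon^2)$ calls. The other values of $h$ cover the remaining rows of Table~\ref{tab}.

\subsection{Running time}
Algorithm~\ref{alg} is deterministic when its integrals are exact, and the proof tolerates approximations. Lemma~\ref{lem:cut} allows an error in $\bm{q}$. Suppose also that each value of $\Phi$ is known within $\pm1$. Then every executed promotion gains at least $50$, and the while loop never ends when a gain of $54$ is available. These are the only facts about promotions that we used.

Assume that upper bounds on $\alpha$ and $\D$ are known, and let ``polynomial'' refer to $n$, $\alpha$, $M\D$ and $1/\epsilon$. The numbers $T$, $t$ and $\|\bm{a}_j\|_\infty$ are polynomial. The convex program~(\ref{eq:f}) provides $f_t$, a subgradient of $f_t$, and $\bm{w}(\bm{y})$. The function $f_t$ has a polynomial Lipschitz constant, is at least $-2T$, and is at most $4t$ at the origin. So the optimal offset has polynomial norm, and all our densities decay exponentially outside a ball of polynomial radius.

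Such log-concave densities can be sampled and integrated to inverse polynomial accuracy in randomized polynomial time~\cite{lv}. Sample means give $\bm{q}$, by the tail bound~(\ref{eq:tail}), and they give supergradients of $\ln Z_t$. Projected supergradient ascent followed by one integration gives $\Phi_t(H)$. So with high probability the algorithm runs in polynomial time and makes $O(\Ent(\bm{x}))$ calls. Its output is always correct, because the stopping test is a linear program.

\section{Lower bound}
As in~\cite{ky}, we consider \emph{black-box} algorithms, whose output is drawn from the answers of the oracle. They may be randomized, and they may output a single sample instead of a distribution. The oracle below is randomized, but every one of its answers is valid.

Let $c_0=2^{-64}$ and $\tau=2^{25}\delta$. In this section we assume
\begin{equation}\label{eq:lbass}
 n\ge2,\qquad\alpha\ge2,\qquad\delta\le c_0,\qquad 2/\epsilon\le x_i\le\D/(2\alpha)\quad(i\in[n]).
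\end{equation}
Multiplying $\bm{x}$ and $\D$ by a common integer leaves $\Ent$ unchanged. So the condition $x_i\ge2/\epsilon$ does not restrict the profile $\bm{x}/\D$.

\subsection{Hiding a loss vector}
A \emph{design} consists of disjoint blocks $I_g\subset[n]$, weights $\beta_g\ge3$, and a random vector $\lb^\star\in\simplex{n}$. Put
\[
 \Lambda=\sum_g\beta_g,\qquad m_g=\beta_g/\Lambda,\qquad r_g=\min\Big\{\min_{i\in I_g}\rho_i,\ 1/m_g\Big\}\ge1 .
\]
We require that $\lb^\star$ has mass exactly $m_g$ on $I_g$, and that its restrictions to the blocks are independent. A query $\lb$ \emph{finds} block $g$ if
\[
 \|(\lb^\star-\lb)_{I_g}\|_2<\omega_gm_g,\qquad\text{where }\omega_g=\tau/\sqrt{r_gm_g}.
\]
The query is \emph{near} if the blocks it finds have total mass $\sum m_g>1/2$. Otherwise it is \emph{far}.

\begin{lemma}\label{lem:design}
If $c_0\Ent\ge100$, there is a design with $\Lambda\ge c_0\Ent/2$ in which every fixed query is near with probability at most $e^{-\Lambda/4}$.
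\end{lemma}
\begin{proof}
It suffices that each block $g$ is found with probability at most $e^{-\beta_g}$. Indeed, there are at most $\Lambda/3$ blocks, so a union bound over sets of blocks gives probability at most $2^{\Lambda/3}e^{-\Lambda/2}\le e^{-\Lambda/4}$.

We will have $\Lambda\le c_0\Ent$. Let $U_g=\max_{i\in I_g}u_i$. Every $i\in I_g$ has $\rho_i\ge\delta^2\Ent/U_g$, so $r_gm_g\ge\min\{\delta^2\beta_g/(c_0U_g),1\}$. Therefore
\begin{equation}\label{eq:omega}
 \omega_g^2\le10^{-4}\max\{U_g/\beta_g,\ \delta\}.
\end{equation}
Order the coordinates so that $u_1\le\dots\le u_n$. One of the following two cases holds.
\begin{enumerate}
\item $\sum_{u_i\le1}\varphi(u_i)\ge\Ent/2$.
Consider the pairs $I_g=\{2g-1,2g\}$ with $u_{2g}\le1$, and let $\Sigma=\sum_g\varphi(u_{2g})$. Since $u_2\le(1+\Ent)u_1$, (\ref{eq:phi}) gives
\[
 \varphi(u_1)\le\varphi(u_2)+\ln(1+\Ent)\le\Sigma+1+\ln(1+\Ent).
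\]
So $\Ent/2\le3\Sigma+1+\ln(1+\Ent)$, and hence $\Sigma\ge\Ent/12$.

Put $\bar\beta_g=3+\frac14\ln(1/U_g)\ge\varphi(U_g)/4$. Then $\sum_g\bar\beta_g\ge\Ent/48$. By discarding pairs and lowering at most one weight, we can choose $\beta_g\in[3,\bar\beta_g]$ with $c_0\Ent-3\le\Lambda\le c_0\Ent$.

On $I_g$, let $\lb^\star$ equal $m_g(\theta_g,1-\theta_g)$ with $\theta_g$ uniform on $[0,1]$. Since $\delta^2\le U_g\le1$, (\ref{eq:omega}) gives $\omega_g\le U_g^{1/4}/100$. The block is found with probability at most $2\omega_g\le e^{-\bar\beta_g}$.

\item $\sum_{u_i>1}\varphi(u_i)\ge\Ent/2$.
Let $n_s=\#\{i\mid u_i\le s\}$. By~(\ref{eq:phi}), the sum is at most $\sum_{s=2}^{\lceil u_n\rceil}2e^{1-s}n_s$. So some integer $s$ in this range has $n_s\ge\Ent e^{s/2}/20$.

Put $\beta=3+s/2$. Since $u_n\le\delta^2(1+\Ent)$, we have $\beta\le c_0\Ent/2$. Form $\lfloor c_0\Ent/\beta\rfloor$ blocks of weight $\beta$, each with $\lceil e^\beta\rceil\le41e^{s/2}$ coordinates. They fit among the first $n_s$ coordinates, and $c_0\Ent/2\le\Lambda\le c_0\Ent$.

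On $I_g$, let $\lb^\star$ put all its mass on one uniformly chosen coordinate. By~(\ref{eq:omega}), $\omega_g<1/2$. So a fixed query finds the block for at most one of the $\lceil e^\beta\rceil$ choices. \qedhere
\end{enumerate}
\end{proof}

\subsection{Answering far queries}
\begin{lemma}\label{lem:answer}
Fix a design. For every query $\lb$ there is a random vector $\bm{w}$, whose law does not depend on $\lb^\star$, with the following properties. Always $\bm{w}\cdot\lb=1$ and $3/4\le w_i\le\rho_i$. For every value of $\lb^\star$ for which $\lb$ is far, $\Pr[\bm{w}\cdot\lb^\star\ge1+4\delta]\ge1/256$.
\end{lemma}
\begin{proof}
Let $e_g=m_g-\sum_{i\in I_g}\bar\ell_i$ and $E=\sum_ge_g^+$. Since $\sum_ge_g\ge0$, we have $\sum_g(-e_g)^+\le E$. Draw independent Bernoulli variables $\chi_g$ with mean $1/r_g$ and independent uniform signs $\sigma_i$. Set
\[
 \xi_i=r_g\chi_g(1+\sigma_i)+512\cdot\mathbf{1}[e_g>0]\qquad(i\in I_g),
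\]
and $\xi_i=0$ outside the blocks. If $\bm{\xi}\cdot\lb\le2^{19}$, let $\bm{w}=\bm{1}+2^{-21}(\bm{\xi}-(\bm{\xi}\cdot\lb)\bm{1})$. Otherwise let $\bm{w}=\bm{1}$. The first two properties follow from $0\le\xi_i\le2\rho_i+512$ and $\rho_i\ge2$.

Now let $\lb$ be far and put $\bm{d}=\lb^\star-\lb$. Then
\[
 \bm{\xi}\cdot\bm{d}=S+\Big(\sum_gr_g\chi_ge_g+512E\Big),\qquad
 S=\sum_gr_g\chi_g\sum_{i\in I_g}\sigma_id_i .
\]
By Markov's inequality, the bracket is negative with probability at most $1/512$. Likewise $\bm{\xi}\cdot\lb>2^{19}$ with probability at most $1/512$.

For $S$ we use the Paley--Zygmund inequality, $\Pr[X\ge\theta\,\E X]\ge(1-\theta)^2(\E X)^2/\E X^2$ for $X\ge0$ and $\theta\in[0,1]$. Let $Y=\sum r_g\chi_gm_g$, summed over the blocks that are not found. Then $\E Y\ge1/2$, and $\mathrm{Var}\,Y\le\E Y$ because $r_gm_g\le1$. So $Y\ge1/4$ with probability at least $1/12$.

Given the $\chi_g$, the sum $S$ is symmetric. Its variance $s^2$ is at least $\tau^2Y$, and its fourth moment is at most $3s^4$. So $S\ge s/2$ with conditional probability at least $3/32$. Thus $\Pr[S\ge\tau/4]\ge1/128$. With probability at least $1/128-2/512$, we get
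\[
 \bm{w}\cdot\lb^\star=1+2^{-21}\bm{\xi}\cdot\bm{d}\ge1+2^{-23}\tau=1+4\delta. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Assume~(\ref{eq:lbass}). For every black-box algorithm that makes at most $c_0\Ent(\bm{x})/100$ calls, there are a class with largest entry $\D$, a relaxation containing $\bm{x}$, and a relax-based $\alpha$-approximation algorithm for which the output is not an $(\alpha+\epsilon)$-metarounding of $\bm{x}$.
\end{theorem}
\begin{proof}
At least one call is necessary, so we may assume $c_0\Ent\ge100$. Take the design of Lemma~\ref{lem:design}. Then $\Lambda\ge50$, and the algorithm makes at most $Q\le\Lambda/50$ calls.

Let $\rel=\{\bm{p}\mid\bm{x}\le\bm{p}\le\D\bm{1}\}$ and $\C=\rel\cap\nat^n$. A loss vector $\bm{\ell}\neq\bm{0}$ corresponds to the query $\bar\ell_i=\ell_ix_i/(\bm{\ell}\cdot\bm{x})$, and we treat $\bm{\ell}=\bm{0}$ as the uniform query. The oracle for $\lb^\star$ returns $c_i=\lfloor\alpha x_iw_i\rfloor$. On a near query it uses $\bm{w}=\bm{1}$. On a far query it draws $\bm{w}$ from Lemma~\ref{lem:answer}, conditioned on $\bm{w}\cdot\lb^\star\ge1+4\delta$. We have $x_i\le\frac32x_i-1\le c_i\le\D$ and $\bm{c}\cdot\bm{\ell}\le\alpha\,\bm{x}\cdot\bm{\ell}$. So the oracle is valid.

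Compare it with a reference oracle that always draws $\bm{w}$ without conditioning. Under the reference oracle, the queries are independent of $\lb^\star$. Under the true oracle, a history of $j-1$ answers to far queries is at most $256^{j-1}$ times as likely. Sum over the position $j$ of the first near query and average over $\lb^\star$. The probability that some query is near is then at most
\[
 \sum_{j=1}^Q256^{j-1}e^{-\Lambda/4}\le256^{Q}e^{-\Lambda/4}\le1/4 .
\]
Fix a value of $\lb^\star$ for which this probability is at most $1/4$. Every answer has $\bm{w}\cdot\lb^\star\ge1$. With probability at least $3/4$, all answers have $\bm{w}\cdot\lb^\star\ge1+4\delta$. Rounding down lowers $c_i/(\alpha x_i)$ by at most $\delta/2$. So the output $\bm{c}$ satisfies
\[
 \sum_i\bar\ell_i^\star\,\frac{\E[c_i]}{\alpha x_i}\ge1+3\delta-\frac\delta2>1+\delta ,
\]
and $\E[c_i]>(\alpha+\epsilon)x_i$ for some $i$.
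\end{proof}

\section{Sampling for covering problems}
An algorithm that lists its distribution cannot be fast on all inputs. Consider set cover with one item, so that $\rel=\{\bm{p}\in[0,1]^n\mid\sum_ip_i\ge1\}$, and let $\bm{x}=\bm{1}/n$. Each cover can have probability at most $(\alpha+\epsilon)/n$, so at least $n/(\alpha+\epsilon)$ covers are needed. In particular, the dependence on $M$ in the theorem of~\cite{mht} cannot simply be dropped.

A player needs only one sample, however. If it knows the relaxation, it can first replace $\bm{x}$ by a random point with small $\Ent$. We do so by vertex decomposition and randomized rounding~\cite{rt}.

\begin{theorem}\label{thm:sample}
Let $\rel=\{\bm{p}\in[0,\D]^n\mid A\bm{p}\ge\bm{b}\}$ be given explicitly, where $A$ has $m\ge1$ rows. For every $\bm{x}\in\rel$, an $(\alpha+\epsilon)$-metarounding can be sampled with $O(m\ln(2/\delta))$ oracle calls. If $A\in\{0,1\}^{m\times n}$ and $\bm{b}\in\nat^m$, it can also be sampled with $O(\D\,\delta^{-4}\ln^2(2m/\delta))$ calls.
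\end{theorem}
\begin{proof}
Write $\bm{x}$ as a convex combination of vertices of $\rel$, and draw a vertex $\bm{v}$ with $\E[\bm{v}]=\bm{x}$. This takes polynomial time and no calls. At most $m$ entries of $\bm{v}$ lie strictly between $0$ and $\D$. Entries equal to $\D$ impose no condition on the rounding, so we give them loss $0$ and delete them. Zero entries are removed as in Section~2. Theorem~\ref{thm:main} and Proposition~\ref{prop:ent}(2) now give the first bound.

For the second bound, let $\eta=\delta/8$, $K=\lceil4\eta^{-2}\ln(m/\eta)\rceil$ and $v'_i=\min\{(1+\eta)v_i,\D\}$. Round each $v'_i$ independently to an adjacent multiple $X_i$ of $1/K$, keeping its mean.

Fix a row of $A$. Let $r$ be its right-hand side minus the contribution of the coordinates with $v_i'=\D$. This is an integer, and the row is satisfied if $r\le0$. If $r\ge1$, the other variables $X_i$ in the row have total mean at least $(1+\eta)r$. Multiplied by $K$, their sum is a sum of independent $\{0,1\}$-valued variables. By the Chernoff bound, the row is violated with probability at most $e^{-K\eta^2/4}\le\eta/m$.

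Keeping $\bm{v}$ fixed, repeat the rounding until $\bm{X}\in\rel$. Then $\E[\bm{X}]\le\frac{1+\eta}{1-\eta}\bm{x}$. Run Algorithm~\ref{alg} on $\bm{X}$ with accuracy $\epsilon/2$, and sample from its output. The overall ratio is $\alpha(1+\frac\delta2)\frac{1+\eta}{1-\eta}\le\alpha+\epsilon$. At most $m$ entries of $\bm{X}$ lie strictly between $0$ and $\D$, and each of them is at least $1/K$. So Proposition~\ref{prop:ent}(2) with $h=0$ bounds the number of calls by $O(K\D\ln(2m)/\delta^2)$.
\end{proof}

The set cover experiment in~\cite{mht} fixes the number of items and lets the number of sets grow. In that setting, both bounds of Theorem~\ref{thm:sample} stay constant.

\section{Conclusion}
We gave a metarounding algorithm that makes $O(\Ent(\bm{x}))$ oracle calls, and we showed that this is optimal for every input satisfying~(\ref{eq:lbass}). For explicit covering relaxations, a single sample is cheaper still. The constants in our analysis are large, and we have not run experiments. The lower bound uses classes with large entries, so the exact cost of each input for classes in $\{0,1\}^n$ remains open.

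\end{document}
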